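\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Def}{\mathrm{Def}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{The scaled spectral preconditioner with inexact eigenpairs:\\
gap-free comparisons with deflated and unpreconditioned CG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diouane, G\"urol, Mouhtal and Orban compared the energy-norm error of the conjugate gradient (CG) method, equipped with a scaled spectral preconditioner, with the errors of deflated CG and of unpreconditioned CG. Their theorems require exact eigenpairs. We extend both comparisons, in exact arithmetic and with the same constants, to orthonormal approximate eigenpairs. Let $r$ be the rank of the eigenpair residual and $\eps\le 1/5$ its relative size. The bound in terms of $\ell$ iterations of deflated CG then holds after $\ell+1+O(r\ell\log\ell)$ preconditioned iterations, provided that deflated CG starts from a suitable point whose distance to the initial guess is at most $8\eps$ times the initial error. No eigenvalue gap, condition number or dimension enters the delay or this distance, and $r=0$ gives the original theorem. The comparison with unpreconditioned CG extends in the same way when $\eps\le1/8$ and the scaling parameter lies in the analogue of the original range. Examples show that the initial guess of deflated CG must be allowed to move, and that the order $r\ell\log\ell$ is optimal however small $\eps>0$ is.
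\end{abstract}

\noindent\textbf{Key words.} Sequence of linear systems, conjugate gradient method, deflated CG, spectral preconditioner, inexact eigenpairs, backward error.

\medskip
\noindent\textbf{MSC codes.} 65F08, 65F10, 65F15, 41A10

\section{Introduction}

When symmetric positive-definite (SPD) systems
\[
A^{(j)}x^{(j)}=b^{(j)},\qquad j=1,2,\ldots,
\]
are solved one after another, as in variational data assimilation, each solve yields approximate eigenpairs that can speed up the next. Deflated CG~\cite{SYEG} removes the corresponding subspace from the problem, at the cost of one product with the new matrix per vector. The spectral limited-memory preconditioner~\cite{GG,GST} needs no such products. It moves the $k$ captured eigenvalues to a common position $\theta$ and is applied within the preconditioned conjugate gradient method (PCG).

Diouane, G\"urol, Mouhtal and Orban~\cite{DGMO} studied how $\theta$ affects the energy norm of the error at each iteration. They proved that PCG is never worse than CG for $\theta$ in a certain interval. They also bounded its error at iteration $\ell+1$ by an explicit multiple $\alpha(\theta)/\theta$ of the error of deflated CG at iteration $\ell$. Both results hold for every initial guess, but both need exact eigenpairs of the current matrix. Recycled pairs rarely are exact, since they are Ritz pairs or belong to an earlier matrix.

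The closest work on this difficulty is~\cite{DGMO2}, by the same authors. For a sufficiently small perturbation of the matrix, it bounds the squared PCG error, after one additional iteration, by a multiple of the squared error of deflated CG plus a second-order term. The analysis is asymptotic. It assumes simple eigenvalues, a value of $\theta$ separated from the remaining eigenvalues, and a particular kind of initial guess. Other studies describe the effect of inexact pairs on the preconditioned spectrum~\cite{GG}, on the effective condition number~\cite{KR}, or on the action of the preconditioner~\cite{ET}. For GMRES, the bounds of~\cite{SEM} involve the size of the residual polynomial on a pseudospectrum. Farrell~\cite{Farrell} showed that a rank-$r$ update multiplies the number of distinct eigenvalues of a diagonalizable matrix by at most $r+1$. This controls the iteration at which CG terminates, but not the earlier errors.

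We prove comparisons that are not asymptotic and that hold for every spectrum and every initial guess $x_0$. Let the residual of the approximate pairs have rank $r$ and relative size $\eps\le1/5$, as defined in~\eqref{eq:eps}. Our main result, Theorem~\ref{thm:def}, provides for each $\ell$ a point $y_0$ such that
\[
\|x^*-\hat x_N(x_0)\|_A\le\frac{\alpha(\theta)}{\theta}\,\|x^*-x_\ell^{\Def}(y_0)\|_A,
\qquad \|y_0-x_0\|_A\le 8\eps\,\|x^*-x_0\|_A .
\]
For exact pairs, $N=\ell+1$ and $y_0=x_0$, which is the bound of~\cite{DGMO}. Otherwise $N$ is explicit, with leading term $(r+\frac32)\ell\ln\ell$. Ritz pairs from a Lanczos run on the same matrix have $r\le1$, whatever their number. The bound has no additive remainder, so it stays informative after the error has fallen far below $\eps$. It uses more iterations than the bound of~\cite{DGMO2}, and this is unavoidable for a statement that is uniform in the spectrum: for $r\ge1$ and $\ell\ge3$, it can fail for every $N<\ell(1+r\ln(\ell/2))$.

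Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:background} collects the known facts that we use. Section~\ref{sec:main} contains a perturbation theorem for CG, the two comparisons that follow from it, and bounds with shorter delays whose remainders depend on the problem. Section~\ref{sec:examples} gives the extremal examples, and Section~\ref{sec:conclusion} concludes.

\section{Notation}\label{sec:notation}

We solve $Ax=b$, where $A\in\R^{n\times n}$ is SPD, and write $x^*=A^{-1}b$ and $\|x\|_A^2=x^\top Ax$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. A symmetric matrix $Y$ has spectrum $\sigma(Y)$ and eigenvalues $\nu_1(Y)\ge\nu_2(Y)\ge\cdots$. The real polynomials of degree at most $\ell$ that equal $1$ at the origin form $\PP_\ell(0)$, and
\[
\E_\ell(Y,w):=\min_{p\in\PP_\ell(0)}\|p(Y)w\|.
\]
The iterates of CG, PCG and deflated CG from the initial guess $x_0$ are $x_\ell(x_0)$, $\hat x_\ell(x_0)$ and $x^{\Def}_\ell(x_0)$. They equal $x^*$ after termination. Arithmetic is exact throughout.

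\section{Background}\label{sec:background}

\subsection{Polynomial description of PCG}

If $A=LL^\top$, then PCG with an SPD preconditioner $F$ satisfies~\cite{Saad}
\begin{equation}\label{eq:pcg}
\|x^*-\hat x_\ell(x_0)\|_A=\E_\ell(L^\top FL,\,w),\qquad w=L^\top(x^*-x_0),
\end{equation}
and $\|w\|=\|x^*-x_0\|_A$. We need two facts about this minimization. The case $w=0$ of the second is Greenbaum's theorem that the min-max bound for CG is attained~\cite{Greenbaum79}.

\begin{lemma}\label{lem:basic}
Let $Y\in\R^{n\times n}$ be SPD and $\ell\ge1$.
\begin{enumerate}
\item[(a)] For each $p\in\PP_\ell(0)$, there is $\tilde p\in\PP_\ell(0)$ with $\ell$ roots in $[\nu_n(Y),\nu_1(Y)]$ such that $|\tilde p|\le|p|$ on that interval.
\item[(b)] For each $w\in\R^n$ and $\eta\ge0$, there is $w'$ with $\|w'-w\|\le\eta$ and
\[
\E_\ell(Y,w')^2=\inf_{p\in\PP_\ell(0)}\left(\|p(Y)w\|^2+\eta^2\|p(Y)\|^2\right).
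\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $p(t)=\prod_{i=1}^\ell(1-c_it)$ with $c_i\in\mathbb C$, and project each $c_i$ onto the segment $[1/\nu_1(Y),1/\nu_n(Y)]$. Since $|1-ct|=t\,|1/t-c|$, no factor grows on the interval.

(b) Work in an orthonormal eigenbasis of $Y$. For a probability vector $\pi$, let $\Phi(p,\pi)=\sum_j(w_j^2+\eta^2\pi_j)\,p(\nu_j(Y))^2$. This function is continuous, convex in $p$ and affine in $\pi$, and $\pi$ ranges over a compact convex set. The minimax theorem~\cite{Sion} gives $\inf_p\max_\pi\Phi=\max_\pi\inf_p\Phi$. For a maximizing $\pi$, set $w_j'=\pm(w_j^2+\eta^2\pi_j)^{1/2}$ with the sign of $w_j$. Then $|w'_j-w_j|\le\eta\sqrt{\pi_j}$.
\end{proof}

\subsection{Relative perturbations of SPD matrices}

For SPD matrices $M$ and $M_0$, let
\[
\delta(M,M_0)^2:=\tr\left(M_0^{-1}M+M^{-1}M_0-2I\right).
\]
This quantity is symmetric, and it is unchanged when one congruence is applied to both arguments. Each eigenvalue $y$ of $M_0^{-1}M$ satisfies $y+1/y-2\le\delta(M,M_0)^2$. Hence
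\begin{equation}\label{eq:order}
\delta(M,M_0)\le\tfrac25\quad\Longrightarrow\quad \tfrac23M_0\preceq M\preceq\tfrac32M_0 .
\end{equation}
If $(\xi_i,u_i)$ and $(\zeta_j,v_j)$ are orthonormal eigenpairs of $M$ and $M_0$, then for any function $f$,
\begin{equation}\label{eq:entries}
v_j^\top\big(f(M)-f(M_0)\big)u_i=\big(f(\xi_i)-f(\zeta_j)\big)v_j^\top u_i,
\qquad
\delta(M,M_0)^2=\sum_{i,j}\frac{(\xi_i-\zeta_j)^2}{\xi_i\zeta_j}(v_j^\top u_i)^2 .
\end{equation}
We combine these identities with the elementary inequality
\begin{equation}\label{eq:log}
|\ln(\xi/\zeta)|\le|\xi-\zeta|/\sqrt{\xi\zeta},\qquad \xi,\zeta>0 .
\end{equation}
For instance, let $f$ be continuous and piecewise smooth, with $t|f'(t)|\le\Gamma$ on an interval that contains both spectra. Summing the squared entries, as in the classical argument of~\cite{Kittaneh}, gives
\begin{equation}\label{eq:lip}
\|f(M)-f(M_0)\|_F\le\Gamma\,\delta(M,M_0).
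\end{equation}
Finally, we say that $M$ \emph{$r$-interlaces} $M_0$ if every interval disjoint from $\sigma(M_0)$ contains at most $r$ distinct eigenvalues of $M$.

\subsection{Comparisons for exact eigenpairs}

Let $1\le k<n$, let $S_k=[s_1\ \cdots\ s_k]$ have orthonormal columns, and let $\Lambda_k=\diag(\lambda_1,\dots,\lambda_k)$ with $\lambda_1\ge\dots\ge\lambda_k>0$. For $\theta>0$, the scaled spectral preconditioner is
\[
F_\theta:=I_n+S_k(\theta\Lambda_k^{-1}-I_k)S_k^\top,\qquad U_\theta:=F_\theta^{1/2}.
\]
From now on, PCG uses $F_\theta$, and deflated CG uses the range of $S_k$.

\begin{theorem}[{\cite[Theorems 4.4 and 4.9]{DGMO}}]\label{thm:source}
Assume that $(\lambda_i,s_i)$ are exact eigenpairs for the $k$ largest eigenvalues of $A$, and let $\alpha(\theta)=\max_{i>k}|\nu_i(A)-\theta|$. For all $x_0$ and $\ell$,
\[
\|x^*-x^{\Def}_{\ell+1}(x_0)\|_A\le\|x^*-\hat x_{\ell+1}(x_0)\|_A\le\frac{\alpha(\theta)}{\theta}\|x^*-x^{\Def}_\ell(x_0)\|_A .
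\]
If $\nu_{k+1}(A)\le\theta\le\lambda_k$, then also $\|x^*-\hat x_\ell(x_0)\|_A\le\|x^*-x_\ell(x_0)\|_A$.
\end{theorem}

\section{A scaled spectral preconditioner with inexact eigenpairs}\label{sec:main}

We no longer assume that $(\lambda_i,s_i)$ are eigenpairs of $A$. We measure their quality by
\begin{equation}\label{eq:eps}
R:=AS_k-S_k\Lambda_k,\qquad r:=\rank R,\qquad
\eps:=\frac{\|U_\theta AU_\theta S_k-\theta S_k\|_F}{\theta}=\frac{\|U_\theta R\Lambda_k^{-1/2}\|_F}{\sqrt\theta}.
\end{equation}
Thus $\eps$ is the relative residual of the cluster that $F_\theta$ is meant to create. For $\theta\le\lambda_k$,
\begin{equation}\label{eq:epsbound}
\eps^2\le\sum_{i=1}^k\frac{\|As_i-\lambda_is_i\|^2}{\theta\lambda_i},
\end{equation}
with equality for Ritz pairs. If the pairs come from a Lanczos run on $A$, their residuals are all parallel to the next Lanczos vector, so $r\le1$. If they are exact for an earlier matrix $A-\Delta$, then $R=\Delta S_k$ and $r\le\min(k,\rank\Delta)$.

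Complete $S_k$ to an orthogonal matrix $[S_k\ \bar S_k]$ and use its columns as coordinates. Then $F_\theta=\diag(\theta\Lambda_k^{-1},I)$ and
\begin{equation}\label{eq:L}
A=\begin{bmatrix}H&A_{21}^\top\\A_{21}&A_{22}\end{bmatrix}=LL^\top,\qquad
L=\begin{bmatrix}H^{1/2}&0\\B&C^{1/2}\end{bmatrix},
\end{equation}
where $B=A_{21}H^{-1/2}$ and $C=A_{22}-BB^\top$. The eigenvalues of $C$ are the nonzero eigenvalues of the deflated matrix $A-AS_kH^{-1}S_k^\top A$. We set
\[
\alpha(\theta):=\max_{\mu\in\sigma(C)}|\mu-\theta|,
\]
which agrees with Theorem~\ref{thm:source} under its assumption. The two matrices to be compared are
\begin{equation}\label{eq:M}
M:=L^\top F_\theta L=\begin{bmatrix}\theta H^{1/2}\Lambda_k^{-1}H^{1/2}+B^\top B&B^\top C^{1/2}\\C^{1/2}B&C\end{bmatrix},
\qquad
M_0:=\begin{bmatrix}\theta I_k&0\\0&C\end{bmatrix}.
\end{equation}
The second corresponds to the scaled balancing preconditioner, whose link with deflation is known from~\cite{NV}.

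\begin{lemma}\label{lem:structure}
Split $w=L^\top(x^*-x_0)$ into $w_1\in\R^k$ and $w_2\in\R^{n-k}$.
\begin{enumerate}
\item[(a)] $\|x^*-\hat x_\ell(x_0)\|_A=\E_\ell(M,w)$ and $\|x^*-x_\ell^{\Def}(x_0)\|_A=\E_\ell(C,w_2)$.
\item[(b)] If $\eps\le1/5$, then $\delta(M,M_0)\le2\eps$.
\item[(c)] $M$ $r$-interlaces $M_0$, and $M_0$ $(r+1)$-interlaces $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first identity is~\eqref{eq:pcg}. The second is verified in Appendix~\ref{app}.

(b) Let $J=\Lambda_k^{-1/2}H\Lambda_k^{-1/2}$ and $X=\theta^{-1/2}A_{21}\Lambda_k^{-1/2}$, so that
\begin{equation}\label{eq:JX}
\eps^2=\|J-I\|_F^2+\|X\|_F^2 .
\end{equation}
We have $\delta(M,M_0)^2=\|W\|_F^2+\|W^{-1}\|_F^2-2n$, where
\[
W:=U_\theta LM_0^{-1/2}=\begin{bmatrix}\Lambda_k^{-1/2}H^{1/2}&0\\\theta^{-1/2}B&I\end{bmatrix},
\qquad
W^{-1}=\begin{bmatrix}H^{-1/2}\Lambda_k^{1/2}&0\\-XJ^{-1}&I\end{bmatrix}.
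\]
Because $J\succeq(1-\eps)I$,
\[
\delta(M,M_0)^2=\|(J-I)J^{-1/2}\|_F^2+\|XJ^{-1/2}\|_F^2+\|XJ^{-1}\|_F^2\le\frac{2\eps^2}{(1-\eps)^2}\le4\eps^2 .
\]

(c) If $Ry=0$, then $Hy=\Lambda_ky$ and $A_{21}y=0$, so $M$ multiplies the vector $(H^{1/2}y,0)$ by $\theta$. These vectors form a space of dimension $k-r$. The restriction $M'$ of $M$ to its orthogonal complement has order $n-k+r$, and it has $C$ as a principal submatrix in a suitable orthonormal basis. Cauchy's interlacing theorem gives $\nu_i(M')\ge\nu_i(C)\ge\nu_{i+r}(M')$. Hence an interval that contains $r+1$ eigenvalues of one of $M'$ and $C$ contains an eigenvalue of the other. The claims follow from $\sigma(M')\subseteq\sigma(M)\subseteq\sigma(M')\cup\{\theta\}$ and $\sigma(M_0)=\sigma(C)\cup\{\theta\}$.
\end{proof}

\subsection{On the form of the comparison}

The proof of Theorem~\ref{thm:source} evaluates at $M_0$ a polynomial built from deflated CG. Such a polynomial can be extremely steep near an outlying eigenvalue, so it may be large at $M$ even when $\eps$ is tiny. We therefore allow PCG more iterations, and we account for the remaining discrepancy as a backward error in the initial guess. This leads to the following question.
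\begin{quote}
\textit{Do the comparisons of Theorem~\ref{thm:source} hold with the same constants, if the iteration count may grow in a way that depends only on $r$ and $\ell$, and one initial guess may move by $O(\eps)\|x^*-x_0\|_A$?}
\end{quote}
The answer is yes, with the iteration counts
\[
N_0(\ell):=\ell,\qquad N_r(\ell):=\left\lfloor\ell\left(3r+5+(r+\tfrac32)\ln\ell\right)\right\rfloor\quad(r\ge1).
\]

\subsection{A polynomial that tolerates the perturbation}

In this subsection, $M$ and $M_0$ are arbitrary SPD matrices of the same order. Placing roots at stray eigenvalues is a classical device~\cite{AL}, and repeating roots to flatten a residual polynomial is the stability control of~\cite{ELM}. We use both. The difficulty is that a new root can increase the polynomial at larger eigenvalues by a factor as large as the condition number. The next lemma adds many roots at once without any such increase.

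\begin{lemma}\label{lem:roots}
Let $p(t)=\prod_{i=1}^\ell(1-t/\rho_i)$ with $0<\rho_1\le\dots\le\rho_\ell$, and put $\rho_0=0$ and $\rho_{\ell+1}=\infty$. Let $K>0$ and $\Omega=\{t>0:|p(t)|\le K\}$. Let $\tau\ge0$ and $\tau_i=\max(\rho_i,\tau)$ satisfy $\prod_{i=1}^\ell\tau_i/\rho_i\ge K$, and set $g(t)=\prod_{i=1}^\ell(1-t/\tau_i)$.
\begin{enumerate}
\item[(a)] For $0\le j\le\ell$, the set $(\rho_j,\rho_{j+1})\setminus\Omega$ is an interval, possibly empty.
\item[(b)] $|g|\le1$ on $\Omega$.
\item[(c)] Let $1\le j\le\ell$, and let $Z$ be a list of at most $j$ numbers, all at least $\tau_j$. At every $t>0$ with $|g(t)|\le1$,
\[
v_{j,Z}(t):=\prod_{z\in Z}\Big(1-\frac tz\Big)\prod_{i>j}\Big(1-\frac t{\tau_i}\Big)
\quad\text{satisfies}\quad
|v_{j,Z}(t)|\le\prod_{z\in Z}\min\Big(1,\Big|1-\frac tz\Big|\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\ln|p|$ is concave on $(\rho_j,\rho_{j+1})$.

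(b) For $t\le\tau$, every factor of $g$ lies in $[0,1]$. For $t\ge\tau$, we have $|t-\tau_i|\le|t-\rho_i|$, so $|g(t)|\le|p(t)|\prod_i\rho_i/\tau_i\le|p(t)|/K$.

(c) Since $|y|=\min(1,|y|)\max(1,|y|)$, it suffices to show that
\[
\prod_{z\in Z}\max(1,|1-t/z|)\prod_{i>j}|1-t/\tau_i|\le1 .
\]
If $t\le2\tau_j$, no factor exceeds $1$. If $t>2\tau_j$, then for all $i\le j$ and $z\in Z$,
\[
|1-t/\tau_i|\ge t/\tau_j-1\ge\max(1,|1-t/z|).
\]
As $Z$ has at most $j$ entries, the product is then at most $|g(t)|\le1$.
\end{proof}

We now construct a polynomial that is dominated on $\sigma(M)$ by a slowly varying function lying below $|p|$.

\begin{lemma}\label{lem:poly}
Assume that $M\succeq\frac23M_0$ and that $M$ $r$-interlaces $M_0$, with $r\ge1$. Let $p\in\PP_\ell(0)$ have $\ell\ge1$ positive roots, and let $K>0$ satisfy $K\ge\|p(M_0)\|$. There exist $q\in\PP_{N_r(\ell)}(0)$, a number $\gamma>0$, and a continuous, piecewise smooth $f\ge0$ on $(0,\infty)$ such that
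\begin{equation}\label{eq:three}
|q|\le f\ \text{ on }\sigma(M),\qquad (1+\gamma t)f(t)^2\le p(t)^2,\qquad |f'(t)|\le\frac{4K\gamma}{1+\gamma t}.
\end{equation}
\end{lemma}

\begin{proof}
We use the notation of Lemma~\ref{lem:roots}. If $K\le1$, take $\tau=0$. Otherwise, choose $\tau$ so that $\prod_i\tau_i/\rho_i=K$. We have
\begin{equation}\label{eq:belowtau}
|1-t/\rho_i|\le\tau_i/\rho_i\qquad(0<t\le\tau),
\end{equation}
and therefore $(0,\tau]\subseteq\Omega$. Define
\[
\gamma=\sum_{i=1}^\ell\frac1{\tau_i},\qquad
h(t)=\prod_{i=1}^\ell\min\Big(1,\Big|1-\frac t{\tau_i}\Big|\Big),\qquad
f(t)=\frac{\min(|p(t)|,K)\,h(t)}{1+\gamma t/2}.
\]
The second property in~\eqref{eq:three} follows from $(1+\gamma t/2)^2\ge1+\gamma t$.

\underline{Step 1: the slope of $f$.} The factors of $h$ lie in $[0,1]$ and have Lipschitz constants $1/\tau_i$, so $|h'|\le\gamma$. We claim that $|p'|h\le K\gamma$ on $\Omega$. For $t\le\tau$, inequality~\eqref{eq:belowtau} gives
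\[
|p'(t)|\le\sum_i\frac1{\rho_i}\prod_{j\ne i}\frac{\tau_j}{\rho_j}=K\gamma .
\]
For $t>\tau$ in $\Omega$, other than a root of $p$, we have $|p'(t)|\le K\sum_i1/|t-\tau_i|$, while $h(t)\le|t-\tau_i|/\tau_i$ for every $i$. This proves the claim. The numerator of $f$ is thus at most $K$ and has slope at most $2K\gamma$ in absolute value. Outside a finite set,
\[
|f'(t)|\le K\gamma\left(\frac4{2+\gamma t}+\frac2{(2+\gamma t)^2}\right)\le\frac{4K\gamma}{1+\gamma t}.
\]

\underline{Step 2: a damping factor.} Since $g'(0)=-\gamma$, the polynomial $d(t)=(1-g(t)^2)/(2\gamma t)$ belongs to $\PP_{2\ell}(0)$. Suppose that $|g(t)|\le1$. If $\gamma t\le1$, then $g(t)\ge1-\gamma t\ge0$, which gives $d(t)\le1-\gamma t/2$. If $\gamma t\ge1$, then $d(t)\le1/(2\gamma t)$. In both cases,
\[
0\le d(t)\le\frac1{1+\gamma t/2}.
\]

\underline{Step 3: stray eigenvalues above $\rho_1$.} For $0\le j\le\ell$, let $Z_j$ be the set of eigenvalues of $M$ in $(\rho_j,\rho_{j+1})\setminus\Omega$. Because $\sigma(M_0)\subseteq\Omega$, Lemma~\ref{lem:roots}(a) and interlacing give $|Z_j|\le r$. For $j\ge1$, the elements of $Z_j$ exceed $\tau_j$.

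For $j=1,\dots,\ell$, pad $Z_j$ with copies of $\tau_j$ to a list of length $r+1$. Concatenate these lists into $z_1,\dots,z_{(r+1)\ell}$, and cut the result into consecutive blocks. Block number $m$ starts at index $i_m$ and has $j_m$ entries, or fewer if it is the last one, where
\[
i_1=1,\qquad j_m=\lceil i_m/(r+1)\rceil,\qquad i_{m+1}=i_m+j_m .
\]
Its entries are at least $\tau_{j_m}$, so Lemma~\ref{lem:roots}(c) applies to it with $j=j_m$. Let $v$ be the product of the resulting polynomials. It vanishes on $Z_1\cup\dots\cup Z_\ell$. Each padded list contains its $\tau_j$, so $|v|\le h$ wherever $|g|\le1$.

We have $i_{r+1}=r+1$ and $i_{m+1}\ge(1+\frac1{r+1})i_m$, and block $m$ exists only if $i_m\le(r+1)\ell$. Since $\ln(1+\frac1{r+1})\ge1/(r+\frac32)$, there are at most $r+1+(r+\frac32)\ln\ell$ blocks. Each contributes at most $\ell$ to the degree of $v$.

\underline{Step 4: stray eigenvalues just below $\rho_1$.} On $(0,\rho_1)$ we have $0<p<1$. So $Z_0$ is empty unless $K<1$, in which case $g=p$. For $z\in Z_0$ with $z\ge\rho_1/2$, let
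\[
u_z(t)=\Big(1-\frac tz\Big)\Big(1-\frac t{2\rho_1}\Big)\prod_{i>1}\Big(1-\frac t{\rho_i}\Big)^2 .
\]
With $y=t/\rho_1$, we have $|1-t/z|\le\max(1,2y-1)$. If $y\le2$, then $(2y-1)(1-y/2)\le9/16$, and so $|u_z(t)|\le1$. If $y>2$, then $(2y-1)(y/2-1)\le(y-1)^2$, and so $|u_z(t)|\le g(t)^2$. The product $u$ of these polynomials has degree at most $2r\ell$, and $|u|\le1$ wherever $|g|\le1$. If there is no such $z$, take $u=1$.

\underline{Step 5: conclusion.} Set $q=p\,g\,d\,v\,u$. Then $q(0)=1$, and the degrees add up to at most $N_r(\ell)$. Wherever $|g|\le1$,
\begin{equation}\label{eq:qbound}
|q(t)|\le\frac{|p(t)g(t)|\,h(t)}{1+\gamma t/2}.
\end{equation}
By Lemma~\ref{lem:roots}(b), this gives $|q|\le f$ on $\Omega$. The eigenvalues of $M$ outside $\Omega$ are roots of $q$, except for those $z\in Z_0$ with $z<\rho_1/2$. For such $z$, we have $0<g(z)=p(z)<1$ and $(1-z/\rho_i)^2\le1-3z/(2\rho_i)$ for every $i$. Moreover, $\nu_n(M_0)\le3z/2<\rho_1$, and $p$ decreases on $(0,\rho_1)$. Hence
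\[
p(z)g(z)\le p(3z/2)\le p(\nu_n(M_0))\le K,
\]
and~\eqref{eq:qbound} gives $|q(z)|\le f(z)$.
\end{proof}

The lemma yields a perturbation theorem for CG.

\begin{theorem}\label{thm:stability}
Let $M$ and $M_0$ be SPD with $\delta:=\delta(M,M_0)\le2/5$, and assume that $M$ $r$-interlaces $M_0$, with $r\ge1$. For every $w$ and $\ell\ge1$, there is $w'$ such that
\[
\|w'-w\|\le4\delta\|w\|\qquad\text{and}\qquad\E_{N_r(\ell)}(M,w)\le\E_\ell(M_0,w').
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(b), it suffices to prove that every $p\in\PP_\ell(0)$ satisfies
\begin{equation}\label{eq:squared}
\E_{N_r(\ell)}(M,w)^2\le\|p(M_0)w\|^2+16\,\delta^2\|p(M_0)\|^2\|w\|^2 .
\end{equation}
By Lemma~\ref{lem:basic}(a), we may assume that $p$ has $\ell$ positive roots. Take any $K>\|p(M_0)\|$. In view of~\eqref{eq:order}, Lemma~\ref{lem:poly} provides $q$, $\gamma$ and $f$. Put $D=f(M)-f(M_0)$, and use the eigenpairs of~\eqref{eq:entries}. Young's inequality gives
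\begin{align*}
\|q(M)w\|^2\le\|f(M)w\|^2&=\sum_j\big(f(\zeta_j)v_j^\top w+v_j^\top Dw\big)^2\\
&\le\sum_j(1+\gamma\zeta_j)f(\zeta_j)^2(v_j^\top w)^2+\sum_j\frac{1+\gamma\zeta_j}{\gamma\zeta_j}(v_j^\top Dw)^2 .
\end{align*}
By~\eqref{eq:three}, the first sum is at most $\|p(M_0)w\|^2$. By the Cauchy--Schwarz inequality and~\eqref{eq:entries}, the second is at most
\[
\|w\|^2\sum_{i,j}\frac{1+\gamma\zeta_j}{\gamma\zeta_j}\big(f(\xi_i)-f(\zeta_j)\big)^2(v_j^\top u_i)^2 .
\]
Integrating the bound on $f'$ gives $|f(\xi)-f(\zeta)|\le4K\big|\ln\frac{1+\gamma\xi}{1+\gamma\zeta}\big|$. With~\eqref{eq:log}, we obtain
\[
\frac{1+\gamma\zeta}{\gamma\zeta}\big(f(\xi)-f(\zeta)\big)^2
\le\frac{16K^2\gamma(\xi-\zeta)^2}{(1+\gamma\xi)\,\zeta}
\le16K^2\frac{(\xi-\zeta)^2}{\xi\zeta}.
\]
The second sum is therefore at most $16K^2\delta^2\|w\|^2$. Letting $K$ decrease to $\|p(M_0)\|$ proves~\eqref{eq:squared}.
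\end{proof}

\subsection{Comparison with deflated CG}

We return to the matrices~\eqref{eq:M} and state our main result.

\begin{theorem}\label{thm:def}
Let $\theta>0$, let $r$ and $\eps$ be given by~\eqref{eq:eps}, and assume that $\eps\le1/5$. For every $x_0\in\R^n$ and $\ell\ge0$, there exist $y_0$ and $y_0'$ with
\[
\max\big(\|y_0-x_0\|_A,\ \|y_0'-x_0\|_A\big)\le8\eps\,\|x^*-x_0\|_A
\]
such that
\begin{align}
\|x^*-\hat x_{N_r(\ell+1)}(x_0)\|_A&\le\frac{\alpha(\theta)}{\theta}\,\|x^*-x^{\Def}_\ell(y_0)\|_A,\label{eq:upper}\\
\|x^*-x^{\Def}_{N_{2r}(\ell+1)}(x_0)\|_A&\le\|x^*-\hat x_{\ell+1}(y_0')\|_A .\label{eq:lower}
\end{align}
\end{theorem}

\begin{proof}
For every vector $w=(w_1,w_2)$ and every $m\ge1$,
\begin{equation}\label{eq:sandwich}
\E_m(C,w_2)\le\E_m(M_0,w)\le\frac{\alpha(\theta)}{\theta}\,\E_{m-1}(C,w_2).
\end{equation}
This is the argument of~\cite{DGMO}: discard the first block to get the left inequality, and multiply the optimal polynomial by $1-t/\theta$ to get the right one.

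Let $w=L^\top(x^*-x_0)$. If $r=0$, then $M=M_0$, and~\eqref{eq:sandwich} with Lemma~\ref{lem:structure}(a) proves both claims for $y_0=y_0'=x_0$. If $r\ge1$, Lemma~\ref{lem:structure} and Theorem~\ref{thm:stability} provide $w'$ with $\|w'-w\|\le8\eps\|w\|$ and
\[
\E_{N_r(\ell+1)}(M,w)\le\E_{\ell+1}(M_0,w')\le\frac{\alpha(\theta)}{\theta}\,\E_\ell(C,w_2').
\]
This is~\eqref{eq:upper} with $y_0=x^*-L^{-\top}w'$. Since $r+1\le2r$, the matrix $M_0$ also $2r$-interlaces $M$. Exchanging the two matrices in Theorem~\ref{thm:stability} gives $w''$ with $\|w''-w\|\le8\eps\|w\|$ and
\[
\E_{N_{2r}(\ell+1)}(C,w_2)\le\E_{N_{2r}(\ell+1)}(M_0,w)\le\E_{\ell+1}(M,w'').
\]
This is~\eqref{eq:lower} with $y_0'=x^*-L^{-\top}w''$.
\end{proof}

For exact pairs, $r=\eps=0$, and we recover the two-sided estimate of Theorem~\ref{thm:source}. When the initial error has a component along every eigenvector of $C$, both methods can be started from the same point.

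\begin{corollary}
Assume that $\eps\le1/5$. Suppose that every coordinate of $w_2$ in some orthonormal eigenbasis of $C$ has modulus at least $\chi\|x^*-x_0\|_A$, with $\chi>0$. Then, for all $\ell\ge0$,
\[
\|x^*-\hat x_{N_r(\ell+1)}(x_0)\|_A\le\Big(1+\frac{8\eps}{\chi}\Big)\frac{\alpha(\theta)}{\theta}\,\|x^*-x^{\Def}_\ell(x_0)\|_A .
\]
\end{corollary}

\begin{proof}
In the proof above, each coordinate of $w_2'$ has modulus at most $1+8\eps/\chi$ times that of the same coordinate of $w_2$.
\end{proof}

\subsection{Comparison with unpreconditioned CG}

The last statement of Theorem~\ref{thm:source} extends in the same way. For exact dominant pairs, the range of $\theta$ below is $[\nu_{k+1}(A),\lambda_k]$.

\begin{theorem}\label{thm:cg}
Assume that $\|\bar S_k^\top A\bar S_k\|\le\theta\le\lambda_k$ and $\eps\le1/8$. For every $x_0\in\R^n$ and $\ell\ge1$, there is $y_0$ with $\|y_0-x_0\|_A\le13\eps\|x^*-x_0\|_A$ and
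\[
\|x^*-\hat x_{N_r(\ell)}(x_0)\|_A\le\|x^*-x_\ell(y_0)\|_A .
\]
\end{theorem}

\begin{proof}
Let $\phi(t)=\min(1,\theta/t)$ and $\tilde A=\diag(\Lambda_k,A_{22})$. The assumption on $\theta$ gives $F_\theta=\phi(\tilde A)$. We compare $G=A^{1/2}F_\theta A^{1/2}$ with $G_0=A\phi(A)$, whose eigenvalues are $\min(\nu_i(A),\theta)$. For all $t,\rho>0$,
\[
\left|1-\frac{\min(t,\theta)}{\min(\rho,\theta)}\right|\le\left|1-\frac t\rho\right| .
\]
As in~\cite{DGMO,Greenbaum79}, we replace each root $\rho$ of an optimal polynomial with positive roots by $\min(\rho,\theta)$. This shows that $\E_\ell(G_0,w')\le\E_\ell(A,w')$ for every $w'$. If $r=0$, then $A=\tilde A$ and $G=G_0$, and we are done. If $r\ge1$, we use~\eqref{eq:pcg} with the factor $A^{1/2}$, together with Theorem~\ref{thm:stability}. Since $\sqrt{10}/8<2/5$ and $4\sqrt{10}<13$, it remains to show that $\delta(G,G_0)^2\le10\eps^2$ and that $G$ $r$-interlaces $G_0$.

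\underline{Distance.} We have $\theta/\phi(t)=\max(t,\theta)\ge(t+\theta)/2$, and hence
\[
\frac{(\phi(\xi)-\phi(\zeta))^2}{\phi(\xi)\phi(\zeta)}\le\frac{4(\xi-\zeta)^2}{(\xi+\theta)(\zeta+\theta)} .
\]
By~\eqref{eq:entries}, $\delta(G,G_0)=\delta(\phi(\tilde A),\phi(A))\le2\delta(\tilde A+\theta I,A+\theta I)$. Let
\[
Y=(\tilde A+\theta I)^{-1/2}(A-\tilde A)(\tilde A+\theta I)^{-1/2}.
\]
From $\tilde A+\theta I\succeq\diag(\Lambda_k,\theta I)$ and~\eqref{eq:JX}, we get $\|Y\|_F^2\le\|J-I\|_F^2+2\|X\|_F^2\le2\eps^2$. Therefore
\[
\delta(G,G_0)^2\le4\sum_i\frac{\nu_i(Y)^2}{1+\nu_i(Y)}\le\frac{8\eps^2}{1-\sqrt2\,\eps}\le10\eps^2 .
\]

\underline{Interlacing.} Write $\#_P(t)$ for the number of eigenvalues of a symmetric matrix $P$ that are smaller than $t$. The matrices $G-tI$ and $A-tF_\theta^{-1}$ have the same inertia. On the subspace $\ker R\times\R^{n-k}$, which has codimension $r$, the quadratic form of $A-tF_\theta^{-1}$ coincides with that of
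\[
\tilde A-tF_\theta^{-1}=\diag\big((1-t/\theta)\Lambda_k,\ A_{22}-tI\big).
\]
At $t=\theta$, this matrix is negative semidefinite, so $G$ has at most $r$ eigenvalues above $\theta$. For $t<\theta$, we obtain $\#_G(t)\le\#_{A_{22}}(t)+r\le\#_A(t)+r$. Also $G\preceq A$, so $\#_G(t)\ge\#_A(t)$. Thus a subinterval of $(0,\theta)$ that avoids $\sigma(A)$ contains at most $r$ eigenvalues of $G$.

If $\theta\in\sigma(G_0)$, every interval disjoint from $\sigma(G_0)$ lies on one side of $\theta$, and the claim follows. Otherwise $G\preceq A\prec\theta I$, and only subintervals of $(0,\theta)$ matter.
\end{proof}

\subsection{Shorter delays}

Far fewer iterations suffice if we accept a remainder that depends on the residual polynomial of deflated CG. Part (a) below is a non-asymptotic estimate at the iteration considered in~\cite{DGMO,DGMO2}. Its constant is large when some roots are outliers. Part (b) removes their effect at a cost of $r+2$ iterations each.

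\begin{theorem}\label{thm:short}
Assume that $\eps\le1/5$ and that deflated CG, started from $x_0$, has not terminated before iteration $\ell$. Let $p$ be its $\ell$-th residual polynomial multiplied by $1-t/\theta$, with roots $\rho_1\le\dots\le\rho_{\ell+1}$. Then
\[
\|x^*-\hat x_N(x_0)\|_A\le\frac{\alpha(\theta)}{\theta}\|x^*-x_\ell^{\Def}(x_0)\|_A+c\,K\eps\,\|x^*-x_0\|_A
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] $N=\ell+1$, $c=4(\ell+1)^2$, and $K$ is the maximum of $|p|$ on $[0,\frac32\max(\theta,\|C\|)]$.
\item[(b)] $N=\ell+(r+2)(m+1)$, $c=8(\ell+1)$, and $K$ is the maximum of $|p|$ on $[0,\rho_{\ell+1-m}]\cup\sigma(C)$, where $m\ge0$ is any integer with $(r+2)(m+1)\le\ell+2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\|p(M_0)w\|\le\frac{\alpha(\theta)}\theta\E_\ell(C,w_2)$ and $\delta(M,M_0)\le2\eps$. By~\eqref{eq:lip}, it suffices to find $q\in\PP_N(0)$ and $f$ such that $|q|\le|f|$ on $\sigma(M)$, and such that $|f|\le|p|$ and $t|f'|\le cK/2$ on an interval containing both spectra. If $|p|\le K$ on $[0,\tau]$, the inequalities of Markov and Bernstein~\cite{BE} state that
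\begin{equation}\label{eq:MB}
|p'(t)|\le K\min\left(\frac{2(\ell+1)^2}{\tau},\ \frac{\ell+1}{\sqrt{t(\tau-t)}}\right),\qquad0<t<\tau .
\end{equation}
For (a), take $q=f=p$ and use~\eqref{eq:order} and the first bound in~\eqref{eq:MB}.

For (b), let $[0,\tau]$ be the largest interval starting at $0$ on which $|p|\le K$, and let it contain $j$ roots. Then $j\ge\ell+1-m\ge(r+1)(m+1)$. With $\tau_i=\max(\rho_i,\tau)$, inequality~\eqref{eq:belowtau} gives $\prod_i\tau_i/\rho_i\ge|p(\tau)|=K$. So Lemma~\ref{lem:roots} applies, with degree $\ell+1$, and $\sigma(M_0)\subseteq\Omega$.

Let $Z$ consist of $\tau_j,\dots,\tau_{\ell+1}$ and the distinct eigenvalues of $M$ outside $\Omega$. The latter exceed $\tau_j=\tau$, and there are at most $r(m+1)$ of them by Lemmas~\ref{lem:roots}(a) and~\ref{lem:structure}(c). Hence $Z$ has at most $(r+1)(m+1)\le j$ entries. Take
\[
q=p\,v_{j,Z},\qquad f=\min(|p|,K)\,h,\qquad h(t)=\prod_{i\ge j}\min(1,|1-t/\tau_i|).
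\]
Then $\deg q\le N$, and $|q|\le f$ on $\sigma(M)$ by Lemma~\ref{lem:roots}(b) and (c).

Each factor of $h$ is constant for $t\ge2\tau_i$, so $t|h'|\le2(\ell+1)$. For $t<\tau$, the second bound in~\eqref{eq:MB} and $h\le1-t/\tau$ give $t|p'|h\le(\ell+1)K$. For $t>\tau$ in $\Omega$, other than a root,
\[
t|p'(t)|h(t)\le K\sum_{i=1}^{\ell+1}\frac{t}{|t-\tau_i|}\min\Big(1,\frac{|t-\tau_i|}{\tau_i}\Big)\le2(\ell+1)K .
\]
Thus $t|f'|\le4(\ell+1)K$.
\end{proof}

\subsection{Discussion}

The results describe two effects of the scaling parameter. As in the exact case, $\alpha(\theta)/\theta$ is smallest at the midpoint of the deflated spectrum, and it is at most $1$ when $\theta\ge\|C\|/2$. In addition, $\theta$ determines how accurate the pairs have to be. For Ritz pairs, \eqref{eq:epsbound} shows that $\eps$ is proportional to $\theta^{-1/2}$. Moving the cluster from $1$ up to $\theta$ therefore allows residuals that are $\sqrt\theta$ times larger for the same $\eps$. This is consistent with the poor behavior of small cluster positions reported in~\cite{DGMO,ET}.

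Theorems~\ref{thm:def} and~\ref{thm:cg} are guarantees over all spectra. They are informative when the iteration count is well below $n$, and we expect that count to be pessimistic for typical problems, to which Theorem~\ref{thm:short} is better suited. The point $y_0$ may depend on $\ell$. It serves only to state the bound, and the algorithm is unchanged.

\section{Extremal examples}\label{sec:examples}

We show that neither the delay nor the change of initial guess can be removed from~\eqref{eq:upper}. That tight clusters can slow CG down is known from the analysis of rounding errors~\cite{Greenbaum89}. Here the perturbation detaches only $r$ eigenvalues from each cluster, but the cost accumulates from one cluster to the next.

\subsection{Setup}

Fix $r\ge1$, $\ell\ge3$ and $0<\eps_0\le1/8$. Let $N$ be the largest integer smaller than $\ell(1+r\ln(\ell/2))$. For a large parameter $T$ and $j=1,\dots,\ell$, define
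\[
a_j=(N+1)^{j-1},\qquad c_j=T^{a_j},\qquad\omega_j=1+\sum_{i<j}(a_j-a_i).
\]
\emph{Cluster $j$} consists of the $N+1$ points $c_j(1+iT^{-\omega_j})$, $0\le i\le N$. Let $D=\diag(c_1,\dots,c_\ell)$, and let $D_*$ be the diagonal matrix of all cluster points. Choose $0<\beta_1<\dots<\beta_r$, independent of $T$, with $\ell\sum_i\beta_i^2=\eps_0^2$.

We define $A$ by~\eqref{eq:L}, with $k=r$ and with $S_k$ formed by the first $r$ coordinate vectors. We take
\[
\theta=2c_\ell,\qquad H=\Lambda_k=\lambda I_r\quad(\lambda\ge\theta),\qquad C=\diag(D,\dots,D,D_*),
\]
where $D$ appears $r$ times. Column $i$ of $B$ equals $\sqrt\theta\,\beta_i$ on the rows of the $i$-th copy of $D$, and it is zero elsewhere.

The residual $R$ has rank $r$, and $\eps=\eps_0$ by~\eqref{eq:JX}. For large $T$, we have $\|A_{22}\|\le\|C\|+\theta\eps_0^2\le\theta$. So the assumptions of Theorems~\ref{thm:def} and~\ref{thm:cg} hold, and $\alpha(\theta)<\theta$. The matrix $M$ does not depend on $\lambda$.

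\subsection{Results}

\begin{theorem}\label{thm:sharp}
Let $0<\eta<1$. In the setup above, $T$ and $\lambda$ can be chosen so that the following both hold.
\begin{enumerate}
\item[(a)] From every initial guess, the energy norm of the error falls to at most $\eta$ times its initial value within $\ell$ iterations of deflated CG, and within $\ell+r$ iterations of CG.
\item[(b)] For some $x_0\ne x^*$, we have $\|x^*-\hat x_N(x_0)\|_A\ge(1-\eta)\|x^*-x_0\|_A$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $p(t)=\prod_j(1-t/c_j)$. For large $T$, on cluster $j$,
\[
|p|\le NT^{-\omega_j}\prod_{i<j}2T^{a_j-a_i}\le2^\ell N/T .
\]
Hence $\|p(C)\|<\eta$ for large $T$, which proves the claim for deflated CG. Now fix such a $T$ and let $\lambda\to\infty$. The matrix $A$ has the spectrum of $L^\top L=M+\diag((\lambda-\theta)I_r,0)$. Its $r$ largest eigenvalues tend to infinity, and the others tend to those of $C$. For large $\lambda$, the polynomial $p(t)\prod_{i\le r}(1-t/\nu_i(A))$ proves the claim for CG.

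(b) Up to a permutation, $M$ is the direct sum of $D_*$ and $r$ arrowhead matrices. By a Schur complement, every solution of
\[
1-\frac t\theta+\beta_i^2\sum_{j=1}^\ell\frac t{t-c_j}=0
\]
is an eigenvalue of the $i$-th arrowhead matrix. Put $t=\xi c_j$ with $j<\ell$ and $0<\xi<1$. As $T\to\infty$, the left side tends to $1+(j-1)\beta_i^2+\beta_i^2\xi/(\xi-1)$, which changes sign at
\[
\xi_{ij}=1-\frac{\beta_i^2}{1+j\beta_i^2}.
\]
So $M$ has eigenvalues $c_j(\xi_{ij}+o(1))$, where $\xi_{1j},\dots,\xi_{rj}$ are distinct numbers in $(0,1)$.

By Lemma~\ref{lem:basic}(b) with $w=0$, it suffices to show that, for all large $T$, every $q\in\PP_N(0)$ has $\|q(M)\|>1-\eta$. Suppose instead that $\|q_T(M)\|\le1-\eta$ along a sequence $T\to\infty$. By Lemmas~\ref{lem:basic}(a) and~\ref{lem:structure}(b) and by~\eqref{eq:order}, we may assume that $q_T$ has roots $z_1,\dots,z_N$ in $[\frac23c_1,3c_\ell]$. Pass to a subsequence along which each $\log_Tz_s$ converges to some $b_s\ge a_1$, and each ratio $z_s/c_j$ converges in $[0,\infty]$. Set
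\[
\psi_j=\sum_{s=1}^N\max(a_j-b_s,0),\qquad n_j=\big|\{s:b_s\le a_j\}\big|\le N .
\]
At a point $t=c_j(\xi+o(1))$ with $\xi>0$, every root for which $z_s/c_j$ does not tend to $\xi$ satisfies
\begin{equation}\label{eq:factor}
|1-t/z_s|=T^{\max(a_j-b_s,0)+o(1)}.
\end{equation}

If $n_1=0$, then $q_T(c_1)\to1$, which is impossible because $c_1\in\sigma(M)$. So $n_1\ge1$, and $\psi_j>0$ for $j\ge2$. For $2\le j<\ell$, each $\xi_{ij}$ must then be the limit of some $z_s/c_j$. Otherwise, \eqref{eq:factor} would make $q_T$ unbounded at an eigenvalue of $M$. If $m_j$ counts the roots with $z_s/c_j\to1$, it follows that
\begin{equation}\label{eq:rec}
n_j\ge n_{j-1}+m_j+r\quad(2\le j<\ell),\qquad n_\ell\ge n_{\ell-1}+m_\ell .
\end{equation}

One of the $N+1$ points of cluster $j$ is at distance at least $c_jT^{-\omega_j}/2$ from all $N$ roots. At this point, $|q_T|\ge T^{\psi_j-m_j\omega_j+o(1)}$, and so $m_j\omega_j\ge\psi_j$. For $j\ge2$,
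\[
\omega_j\le(j-1)a_j,\qquad\psi_j\ge n_{j-1}(a_j-a_{j-1})=n_{j-1}a_j\Big(1-\frac1{N+1}\Big).
\]
Therefore $(j-1)m_j>n_{j-1}-1$. Both sides are integers, so $m_j\ge n_{j-1}/(j-1)$. Now~\eqref{eq:rec} gives
\[
\frac{n_j}j\ge\frac{n_{j-1}}{j-1}+\frac rj\quad(2\le j<\ell),\qquad\frac{n_\ell}\ell\ge\frac{n_{\ell-1}}{\ell-1}.
\]
We conclude that $N\ge n_\ell\ge\ell\big(1+r\sum_{j=2}^{\ell-1}1/j\big)\ge\ell(1+r\ln(\ell/2))$, which contradicts the choice of $N$.
\end{proof}

Take $\eta=1/4$. Any $y_0$ allowed by Theorem~\ref{thm:def} or~\ref{thm:cg} has $\|x^*-y_0\|_A<3\|x^*-x_0\|_A$. So~\eqref{eq:upper} becomes false if $N_r(\ell+1)$ is replaced by an integer smaller than $\ell(1+r\ln(\ell/2))$. The same holds for $N_r(\ell+r)$ in Theorem~\ref{thm:cg}, applied at iteration $\ell+r$ of CG. For fixed $r$ and $\ell\to\infty$, both counts are thus within a factor $1+3/(2r)+o(1)$ of the best possible.

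We turn to the change of initial guess.

\begin{proposition}\label{prop:shift}
For every $N\ge1$, there are $c>0$ and examples with $k=r=1$, $\alpha(\theta)<\theta$ and arbitrarily small $\eps>0$, in which some $x_0\ne x^*$ satisfies
\[
\|x^*-\hat x_N(x_0)\|_A\ge c\,\eps\,\|x^*-x_0\|_A,
\]
while $\|x^*-x^{\Def}_\ell(y_0)\|_A\le\|y_0-x_0\|_A$ for all $y_0$ and $\ell$.
\end{proposition}

\begin{proof}
In~\eqref{eq:L}, take $C=\diag(1,\dots,N)$, $\theta=N+1$, $H=\Lambda_k=2\theta$ and $B=\sqrt\theta\,\beta\,(1,\dots,1)^\top$. Then $\eps=\beta\sqrt N$. Choose $x_0$ with $w_1=1$ and $w_2=0$. The second claim follows from Lemma~\ref{lem:structure}(a).

As $\beta\to0$, the matrix $M$ tends to $M_0$, which has $N+1$ simple eigenvalues. Lagrange interpolation at the eigenvalues of $M$ shows that $\|q(M)\|$ stays bounded away from zero, uniformly over $q\in\PP_N(0)$. Consider a unit eigenvector of $M$ whose eigenvalue tends to $j\le N$. By the first row of the eigenvalue equation, its first entry has modulus $(\sqrt{\theta j}/(\theta-j)+o(1))\beta$. For the remaining eigenvector, that modulus tends to $1$. Hence $\|q(M)w\|\ge c'\beta\|q(M)\|$ for some $c'>0$ and all small $\beta$, which proves the first claim.
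\end{proof}

Thus, whatever fixed delay is allowed, the radius $8\eps$ in Theorem~\ref{thm:def} cannot be replaced by $o(\eps)$.

\section{Conclusion}\label{sec:conclusion}

We have extended the comparison theorems of~\cite{DGMO} from exact eigenpairs to orthonormal approximate pairs whose relative residual is below an absolute constant. The constants of the comparisons are unchanged. The size of the residual appears as a backward error in the initial guess, and its rank appears as a delay of order $r\ell\log\ell$. For the upper bounds on the PCG error, this order is optimal among bounds that are uniform in the spectrum. We have also given bounds with short delays and explicit, problem-dependent remainders.

Three questions remain. The best coefficient of $\ell\ln\ell$ in~\eqref{eq:upper} lies between $r$ and $r+\frac32$, and we have not determined it. The extremal examples have very large condition numbers, so a smaller delay may be possible when the condition number is moderate. Finally, our analysis does not cover rounding errors.

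\appendix
\section{Deflated CG with an inexact $S_k$}\label{app}

We verify the known identity used in Lemma~\ref{lem:structure}(a); see also~\cite{DGMO2,SYEG}. Let $\Pi=I-S_kH^{-1}S_k^\top A$. Deflated CG starts from $x_0^{\Def}=x_0+S_kH^{-1}S_k^\top(b-Ax_0)$. With residuals $g_j=b-Ax_j^{\Def}$ and first direction $d_0=\Pi g_0$, it computes
\[
x_{j+1}^{\Def}=x_j^{\Def}+\frac{g_j^\top g_j}{d_j^\top Ad_j}\,d_j,\qquad
d_{j+1}=\Pi g_{j+1}+\frac{g_{j+1}^\top g_{j+1}}{g_j^\top g_j}\,d_j .
\]
In the coordinates of~\eqref{eq:L}, let $Q=\begin{bmatrix}-H^{-1}A_{21}^\top\\I\end{bmatrix}$. Then
\[
\Pi=\begin{bmatrix}0&Q\end{bmatrix},\qquad AQ=\begin{bmatrix}0\\C\end{bmatrix},\qquad Q^\top AQ=C .
\]
We have $x^*-x_0^{\Def}=\Pi(x^*-x_0)=Q\bar e_0$, where $\bar e_0=\bar S_k^\top(x^*-x_0)$. By induction, $x^*-x_j^{\Def}=Q\bar e_j$, $g_j=(0,C\bar e_j)$ and $d_j=Q\bar d_j$, where $\bar e_j$ and $\bar d_j$ are the errors and directions of CG for the matrix $C$ with initial error $\bar e_0$. Since $w_2=C^{1/2}\bar e_0$, we obtain
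\[
\|x^*-x_\ell^{\Def}\|_A=\|C^{1/2}\bar e_\ell\|=\E_\ell(C,w_2).
\]

\end{document}
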